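# Joint-KL Oracle Inequalities over a Decision Class: The Optimal Approximation Factor Does Not Depend on Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuation law is fitted under one logging rule and then used to compare many decision rules. The oracle inequality of Xu, Yuan and Zhan controls joint KL under the logging rule. Transferring it to a decision class $D$ multiplies both approximation and estimation error by a coverage coefficient $C$, which can be exponential in the horizon. We prove an oracle inequality directly for the worst joint KL over $D$, for countable alphabets and a known logging rule.

Three results determine its coefficients for every decision class. First, with $N$ candidate models and $n$ trajectories, an improper estimator attains approximation factor $(1+\varepsilon)\alpha(D)$ and expected remainder $(1+1/\varepsilon)C\log(2N)/n$. The constant $\alpha(D)$ depends on the decision class alone. The bound needs no boundedness assumption and has high-probability versions. Second, no estimator attains a factor below $\alpha(D)$, even with two models and adaptive experimentation, and the remainder has optimal order. Third, $\alpha(D)$ is within universal constants of the logarithm of the *conflict number* of $D$, which counts the mutually incompatible objectives that the class can serve.

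For unrestricted policies with $A$ actions and horizon $H$, the factor falls from $A^H$ to $\Theta(H\log A)$. For a trust-region class it falls from at least $2^{\sqrt H}$ to an absolute constant. If the logging rule is unknown, a factor of order $C$ can be unavoidable.

**Keywords:** autoregressive learning; trajectory KL; oracle inequalities; misspecification; coverage

## 1 Introduction

Logged trajectories record the consequences of one way of acting. A planner needs a model that stays accurate under all the ways of acting that it will consider. When the model class is misspecified, these goals differ: the best fit to the log may place its errors on the actions that were rarely tried.

Xu, Yuan and Zhan (2026a), henceforth XYZ, analyze this problem in two steps. Their Theorem 4 is an oracle inequality for log-loss ERM in the joint KL $K_\mu$ under the logging rule $\mu$. Their Proposition 3 transfers it to the worst joint KL $\Delta_D$ over a class $D$ of rules with coverage coefficient $C$. With $M$ one-step kernels and conditional log ratios bounded by $G$, the two steps give, with high probability,

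$$
\Delta_D(\hat q)\le(1+\varepsilon)\,C\min_{q\in\mathcal Q}K_\mu(q)+\widetilde O\!\left(\frac{CH(G+1)\log M}{\varepsilon n}\right).\tag{1}
$$

If $\mu\in D$, then $K_\mu\le\Delta_D$, so (1) is an oracle inequality in $\Delta_D$ with factor $(1+\varepsilon)C$.

**Why revisit the approximation factor?** More data reduce the second term of (1) but leave the first unchanged. Suppose one candidate has error at most $\kappa$ under every policy. With $A$ actions per round, (1) may certify only $A^H\kappa$. We ask how much of this inflation is necessary.

**The main inequality.** For any class of $N$ models, Theorem 3 gives

$$
\mathbb E\,\Delta_D(\hat q)\le(1+\varepsilon)\min_{q\in\mathcal Q}\min\bigl\{\alpha(D)\Delta_D(q),\;CK_\mu(q)\bigr\}+\Bigl(1+\frac1\varepsilon\Bigr)\frac{C\log(2N)}n .\tag{2}
$$

The approximation term is never larger than that of (1), and the remainder has no separate horizon factor. The constant $\alpha(D)$ does not involve the logging rule. Theorem 2 shows that it is exactly the best possible factor, for each $D$.

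**From the optimal constant to decision geometry.** The conflict number $\mathfrak c(D)$ counts how many nonnegative objectives can each reach value one over $D$ while their sum cannot exceed two. Theorem 1 proves $\alpha(D)\asymp\log(2\mathfrak c(D))$. This quantity can stay bounded while coverage diverges, and it can diverge while coverage equals two.

**Organization and contributions.** Section 2 defines the two constants and proves them comparable. Section 3 states the lower bounds and then the oracle inequality. Section 4 gives the consequences for decisions. Related work, notation and proofs are in the appendices.

## 2 What Determines the Approximation Factor?

### 2.1 Continuation laws and decision rules

An episode starts with a context $x$ drawn from an unknown distribution. It continues along a path $\tau=(a_1,z_2,\dots,a_H,z_{H+1})\in\mathcal T$. Contexts, actions and observations range over countable sets, and the last observation alphabet contains $0$ and $1$. Let $h_t$ be the part of the path preceding $a_t$.

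At a fixed context, we identify a continuation law $p$ and a decision rule $d$ with their path weights

$$
p(\tau)=\prod_{t=1}^Hp_t(z_{t+1}\mid h_t,a_t),\qquad d(\tau)=\prod_{t=1}^Hd_t(a_t\mid h_t).
$$

They induce the path distribution $P_d^p(\tau)=d(\tau)p(\tau)$. Mixtures always refer to path weights. A mixture of laws is again a law, whose kernels are the posterior predictive kernels.

For a nonempty class $D$ of rules, put

$$
\Delta(p\|q)=\sup_{d\in D}\mathrm{KL}(P_d^p\|P_d^q).
$$

A *model* $q=(q_x)$ assigns a law to each context. The data are $n$ independent episodes generated by a true model $q^\star$ and logging rules $\mu=(\mu_x)$. Define

$$
\Delta_D(q)=\mathbb E_x\Delta(q^\star_x\|q_x),\qquad K_\mu(q)=\mathbb E_x\mathrm{KL}\bigl(P_{\mu_x}^{q_x^\star}\,\|\,P_{\mu_x}^{q_x}\bigr).
$$

The supremum is inside the expectation because the planner chooses a rule after seeing the context. Thus $\Delta_D$ averages the quantity that controls regret in Theorem 6 of XYZ. For a finite model class $\mathcal Q$, write $\kappa=\min_{q\in\mathcal Q}\Delta_D(q)$.

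### 2.2 Two constants of a decision class

**Definition 1 (Barycentric constant).** For a finitely supported distribution $\pi$ on laws, let $\bar p=\mathbb E_{p\sim\pi}\,p$. Set

$$
\alpha(D)=\sup_{\pi,q}\frac{\mathbb E_{p\sim\pi}\Delta(p\|\bar p)}{\mathbb E_{p\sim\pi}\Delta(p\|q)},
$$

where $q$ ranges over laws and the denominator lies in $(0,\infty)$.

The numerator is finite because $p\le\bar p/\pi(\{p\})$, and it vanishes whenever the denominator does. Taking $q=\bar p$ shows that $\alpha(D)\ge1$. If $D$ has one element, the mean minimizes expected KL, so $\alpha(D)=1$.

For $f\ge0$ on $\mathcal T$, write

$$
\langle d,f\rangle=\sum_\tau d(\tau)f(\tau),\qquad\|f\|=\sup_{d\in D}\langle d,f\rangle .
$$

If $f=p_0F$ for a strictly positive law $p_0$, then $\|f\|$ is the optimal expected value of the reward $F$ under $p_0$.

**Definition 2 (Conflict number).** Let $\mathfrak c(D)$ be the supremum of the integers $J$ for which there are $f_1,\dots,f_J:\mathcal T\to[0,\infty)$ with

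$$
\|f_j\|\ge1\quad\text{for all }j,\qquad\|f_1+\dots+f_J\|\le2 .
$$

Always $\mathfrak c(D)\ge2$. The definition involves no divergence, model class or logging rule.

**Theorem 1 (Conflict determines the barycentric constant).** *For every horizon and every decision class, including those with $\mathfrak c(D)=\infty$,*

$$
\tfrac14\log\bigl(2\mathfrak c(D)\bigr)\le\alpha(D)\le32\log\bigl(2\mathfrak c(D)\bigr).
$$

**Proposition 1 (Conflict numbers of basic classes).**

1. ***Internal coverage.*** *If a convex combination $\nu$ of members of $D$ satisfies $d\le k\nu$ for all $d\in D$, then $\mathfrak c(D)\le2k$. In particular, $\mathfrak c(D)\le2|D|$.*

2. ***Unrestricted policies.*** *The class of all rules with $A$ actions per round has $\mathfrak c(D)=2A^H$.*

3. ***Trust regions.*** *Fix a rule $\nu$. Let $D$ consist of all rules with $\chi^2(d_t(\cdot\mid h)\|\nu_t(\cdot\mid h))\le\gamma$ for all $t,h$. Then $\mathfrak c(D)\le4(1+\gamma)^H$, for any number of actions.*

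4. ***Targeted interventions.*** *Let $H=2$, with one action in round one, $z_2\in[m]$ and $a_2\in\{0,1\}$. The $m$ rules $a_2=\mathbf 1\{z_2=k\}$, $k\in[m]$, form a class with $\mathfrak c(D)=2m$.*

## 3 Worst-Decision KL: Statistics and Approximation

**Assumption 1 (Coverage).** *For some finite $C$, we have $d(\tau)\le C\mu_x(\tau)$ for all $d\in D$, all contexts $x$ and all paths $\tau$.*

This is the occupancy condition of XYZ, imposed on every path. The two conditions coincide when the truth has full support.

### 3.1 Lower bounds for every decision class

Estimators may be randomized and may return any model.

**Theorem 2 (The barycentric constant is necessary).** *Suppose there are infinitely many contexts. For every $D$ and every $0\le a<\alpha(D)$, there are $\gamma>0$ and a class of at most two models such that, for every $n$ and every estimator,*

$$
\sup\ \mathbb E\bigl[\Delta_D(\hat q)-a\kappa\bigr]\ge\gamma,\qquad\sup\ \Pr\bigl(\Delta_D(\hat q)\ge a\kappa+\gamma\bigr)\ge\tfrac13 .
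$$

*The suprema are over context distributions and true models with $\kappa<\infty$. This holds for every logging rule, even if the estimator chooses each episode's rule from the past data and the current context.*

Since $\gamma$ does not depend on $n$, no distribution-free remainder that tends to zero can accompany a factor below $\alpha(D)$. The next result concerns the remainder itself.

**Proposition 2 (Coverage is necessary in estimation).** *Fix a context $x_0$, a rule $d\in D$ and a path $\tau_0$ with $m_0=\mu_{x_0}(\tau_0)>0$. Put $C_0=d(\tau_0)/m_0$. Suppose there are at least two contexts and the last alphabet contains $0,\dots,N$, where $N\ge2$. There is a class of $N$ models such that every estimator satisfies each of the following on some realizable instance.*

1. *If $n\ge1/m_0$, then $\mathbb E\Delta_D(\hat q)\ge C_0\log N/(e(n+1))$.*

2. *If $\delta<1/4$ and $n\ge\log(1/\delta)/m_0$, then $\Delta_D(\hat q)\ge C_0\log N\log(1/\delta)/(8n)$ with probability greater than $\delta$.*

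The supremum of $C_0$ over these choices is the least $C$ allowed in Assumption 1.

**Proposition 3 (The logging rule must be known).** *Let $H=1$, let $D$ contain all rules on two actions, and suppose there are infinitely many contexts. For $C\ge2$ and $0\le a<C/4$, there are two models and $\gamma>0$ with the following property. For every $n$, every estimator that is not given $\mu$ has $\mathbb E\Delta_D(\hat q)\ge a\kappa+\gamma$ on some instance satisfying Assumption 1.*

Here $\mathfrak c(D)=4$, so $\alpha(D)$ is bounded by an absolute constant. ERM and posterior aggregation do not use $\mu$, and therefore no sharper analysis of them can give (2).

### 3.2 The oracle upper bounds

**Theorem 3 (Oracle inequality over a decision class).** *Let $|\mathcal Q|=N\ge2$, let $\mu$ be known, and suppose Assumption 1 holds. Fix $\varepsilon\in(0,1]$ and set*

$$
\mathsf A=\min_{q\in\mathcal Q}\min\bigl\{\alpha(D)\Delta_D(q),\;CK_\mu(q)\bigr\},
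$$

*omitting the first entry if $\alpha(D)=\infty$. Each of the following is attained by an estimator that knows neither the truth, the context distribution nor $\mathsf A$.*

1. ***Expectation.***
$$
\mathbb E\Delta_D(\hat q)\le(1+\varepsilon)\mathsf A+\Bigl(1+\frac1\varepsilon\Bigr)\frac{C\log(2N)}n .
$$

2. ***High probability.*** *For $\delta\le1/e$, with probability at least $1-\delta$,*
$$
\Delta_D(\hat q)\le(1+\varepsilon)^2\mathsf A+8\Bigl(1+\frac1\varepsilon\Bigr)^2\frac{C\log(2N)\log(1/\delta)}n .
$$

3. ***Bounded log ratios.*** *Suppose also that $e^{-G}q_t\le q_t^\star\le e^Gq_t$ pointwise for all $q\in\mathcal Q$ and all $t$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\Delta_D(\hat q)\le(1+\varepsilon)\mathsf A+\Bigl(1+\frac1\varepsilon\Bigr)C\,\frac{2\log(2N)+8(HG+1)\log(1/\delta)}n .
$$

The estimator maintains weights on the $2N$ entries defining $\mathsf A$. Before each episode it solves a convex feasibility problem, which supplies a prediction and a surrogate likelihood ratio for each entry. It updates the weights with these ratios and finally averages its predictions. Appendix C.6 gives the construction. Improperness is unavoidable: Theorem 3 of XYZ gives a realizable lower bound of order $HG^2\log N/n$ for proper selectors.

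The setting of their Theorem 4 is the case of one action per round, where $C=\alpha(D)=1$. There $\log N=H\log M$ for decomposable classes and $\log N=\log M$ for fully shared classes. Part 3 is then at least as strong, up to a universal constant, as both of their bounds.

### 3.3 The coverage message

For every decision class and known logging rule, the results separate the two coefficients:

$$
\begin{aligned}
\text{infimum of attainable approximation factors}&:\quad\alpha(D)\asymp\log\bigl(2\mathfrak c(D)\bigr),\\
\text{expected estimation error at fixed }\varepsilon&:\quad\Theta(C\log N/n).
\end{aligned}
$$

The second line takes $C$ minimal and assumes the conditions of Proposition 2. Table 1 shows that neither coefficient controls the other.

**Table 1: Coverage and the optimal approximation factor.**

| Decision class | Coverage $C$ | Optimal factor $\alpha(D)$ |
|---|---|---|
| All rules, $A\ge2$ actions per round | at least $A^H$ | $\Theta(H\log A)$ |
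| Trust region with $\gamma=1/H$ around uniform binary actions | at least $2^{\sqrt H}$ | at most $96$ |
| One round, two actions, one rarely logged | arbitrarily large | $O(1)$ |
| $m\ge2$ targeted interventions, uniform logging | $2$ | $\Theta(\log m)$ |

To check the first two coverage entries, fix an observation sequence. Any logging rule gives some action sequence weight at most $A^{-H}$, with $A=2$ in the second row. An unrestricted rule can give that sequence weight $1$. A trust-region rule can give it weight $2^{-H}(1+H^{-1/2})^H\ge2^{-H+\sqrt H}$.

## 4 From Oracle Bounds to Decisions

Fix a context and abbreviate $\Delta=\Delta(q_x^\star\|\hat q_x)$. Assume the true and learned objectives have maximizers over $D$. Theorem 6 of XYZ bounds the regret of the learned maximizer in two cases.

- If the objective has range at most $B_F$, regret is at most $B_F\sqrt{2\Delta}$.
- Suppose $D$ is convex, both objectives are differentiable, and the true one is $\sigma$-strongly concave. If their gradients differ uniformly by at most $L_{\rm KL}\sqrt\Delta$ in the dual norm, regret is at most $L_{\rm KL}^2\Delta/(2\sigma)$.

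Averaging over contexts and data, with Jensen's inequality in the first case, gives the following.

**Corollary 1 (Plug-in regret).** *Under the conditions of Theorem 3, with $\mathfrak c(D)<\infty$, let*

$$
\mathcal E=64\log\bigl(2\mathfrak c(D)\bigr)\,\kappa+\frac{2C\log(2N)}n .
$$

*The estimator of part 1 with $\varepsilon=1$ has expected regret at most $B_F\sqrt{2\mathcal E}$ in the first case and $L_{\rm KL}^2\mathcal E/(2\sigma)$ in the second.*

One fitted model serves all such objectives, and the part of the bound that persists as $n\to\infty$ is free of coverage. Our optimality claims concern KL. Methods tailored to one objective may have smaller regret.

## 5 Conclusion

When the logging rule is known, coverage determines how many trajectories are needed, and the conflict number determines how much misspecification is amplified. In particular, a sequence of decision classes admits a horizon-free approximation factor exactly when its conflict numbers stay bounded.

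The results are statistical. The feasibility problem ranges over path weights, and we do not give an efficient implementation. We also do not treat uncountable alphabets or determine the best dependence of the remainder on $\varepsilon$.

## A Related Work and Additional Comparisons

**Relation to the joint-KL framework.** The controlled continuation model, the inequality (1) and the regret transfer are due to XYZ, building on Xu, Yuan and Zhan (2026b). Their Theorem 7 uses the best-in-class worst-policy KL as a measure of misspecification. We determine how closely an estimator can approach that benchmark. Rohatgi et al. (2025) and Jiang et al. (2026) study a different amplification, caused by algorithmic restrictions when a single trajectory law is learned in Hellinger distance.

**Aggregation under one sampling law.** The progressive mixture has expected excess KL at most $\log N/(n+1)$ (Yang and Barron, 1999; Catoni, 2004). Under bounded log ratios, van der Hoeven et al. (2023) obtain a high-probability bound with leading constant one. Thus parts 1 and 3 of Theorem 3 are already known when $D=\{\mu\}$. Compton et al. (2026) find the realizable rate $\log N\log(1/\delta)/n$ without boundedness and give misspecified versions with additional logarithms. Transferring any of these bounds to $D$ multiplies its approximation term by $C$.

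**Optimal approximation factors.** Amortila, Cao and Krishnamurthy (2024) avoid density-ratio amplification in square-loss regression under sup-norm misspecification. Our benchmark averages over contexts and paths, and Proposition 3 shows that it requires information about the logging rule. Amortila, Jiang and Szepesvári (2023) determine optimal factors for linear off-policy value estimation. Dann et al. (2026) fit simulators by minimizing a worst-policy value gap. Bousquet et al. (2019) show by minimax duality that two is the optimal improper factor in total variation. We know of no earlier characterization of the factor for arbitrary classes of sequential decisions.

**Sources of the techniques.** Converting a Bayesian information bound into an online update by duality follows Lattimore and György (2021), Foster et al. (2022) and Xu and Zeevi (2023). The damped update is Soft-Bayes (Orseau et al., 2017), and its use for concentration follows the shifted losses of van der Hoeven et al. (2023). The conflict number measures the presence of $\ell_\infty^J$-like configurations in a lattice seminorm. The blocking step in Lemma 1 is classical in that setting (Lindenstrauss and Tzafriri, 1979, Section 1.f). Theorem 2 and Proposition 3 use birthday-type indistinguishability, as in Bousquet et al. (2019). Proposition 2 adapts the missing-mass argument of Mourtada (2025).

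## B Notation Summary

| Symbol | Meaning |
|---|---|
| $p(\tau)$, $d(\tau)$ | Path weights of a law and a rule |
| $\Delta(p\Vert q)$ | Worst joint KL over $D$ at one context |
| $\Delta_D(q)$, $K_\mu(q)$ | Worst-decision and logging risks of a model |
| $\kappa$ | Best-in-class worst-decision risk |
| $\alpha(D)$, $\mathfrak c(D)$ | Barycentric constant and conflict number |
| $C$, $N$ | Coverage coefficient and number of models |

## C Proofs of the Theoretical Results

Let $\phi(u,v)=u\log(u/v)-u+v$, with $\phi(0,v)=v$ and $\phi(u,0)=\infty$ for $u>0$. This function is nonnegative, homogeneous, jointly convex and lower semicontinuous. Since $P_d^p$ and $P_d^q$ both have mass one,

$$
\Delta(p\|q)=\|\phi(p,q)\|,
$$

with the convention $0\cdot\infty=0$. The functional $\|\cdot\|$ is monotone, positively homogeneous and subadditive. Call a path *charged* if $d(\tau)>0$ for some $d\in D$. Other paths do not affect $\|\cdot\|$.

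Fenchel's inequality and Taylor's formula in $u$ give

$$
us\le\phi(u,v)+v(e^s-1)\qquad(s\in\mathbb R),\tag{3}
$$

$$
\phi(u,v)\ge\frac{(u-v)^2}{2\max\{u,v\}} .\tag{4}
$$

### C.1 Proof of Theorem 1

Write $\mathfrak c=\mathfrak c(D)$. For the upper bound, assume $\mathfrak c<\infty$ and put $\rho=\log_2(2\mathfrak c)\ge2$. The first lemma says that a random set which rarely contains any given path can capture little of an objective, even if the rule is chosen after the set is seen.

**Lemma 1.** *Let $g:\mathcal T\to[0,\infty)$ have $\|g\|<\infty$. Let $Z$ be a random nonnegative function with finitely many possible values and $\mathbb EZ(\tau)=1$ for all $\tau$. Then*

$$
\mathbb E\|g\mathbf 1\{Z\ge y\}\|\le8y^{-1/\rho}\|g\|\quad(y\ge1),\qquad\mathbb E\bigl\|g\,(Z^{1/(3\rho)}-1)_+\bigr\|\le2\|g\| .
$$

*Proof.* By Definition 2 and scaling, any $2\mathfrak c$ nonnegative functions of norm at least $t$ have a sum of norm at least $2t$. Grouping into blocks and iterating, any $(2\mathfrak c)^k=2^{\rho k}$ such functions have a sum of norm at least $2^kt$.

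Suppose $f_1+\dots+f_J\le g$ with all $f_j\ge0$. The $j$th largest of their norms is then at most $2^{-\lfloor(\log_2j)/\rho\rfloor}\|g\|\le2j^{-1/\rho}\|g\|$. Since $\rho\ge2$, summing gives

$$
\frac1J\sum_{j=1}^J\|f_j\|\le4J^{-1/\rho}\|g\| .
$$

Take $J=\lceil y\rceil$ independent copies $Z_1,\dots,Z_J$ of $Z$, and set $f_j=gZ_j/\sum_kZ_k$, with $0/0=0$. By symmetry, $\mathbb E\|f_1\|\le4y^{-1/\rho}\|g\|$. On paths with $Z_1\ge y$, Jensen's inequality gives

$$
\mathbb E[f_1\mid Z_1]\ge\frac{gZ_1}{Z_1+J-1}\ge\frac g2 .
$$

Convexity of $\|\cdot\|$ now proves the first claim.

For the second, write $(Z^{1/(3\rho)}-1)_+=\int_1^\infty\mathbf 1\{Z\ge t^{3\rho}\}\,dt$. By Tonelli's theorem, the required expectation is at most $\|g\|\int_1^\infty\min\{1,8t^{-3}\}\,dt=2\|g\|$. ∎

*Upper bound.* Put $\theta=3\rho$. We claim that for $u\ge0$ and $m,v>0$,

$$
\phi(u,m)\le\theta\,\phi(u,v)+\phi(m,v)\Bigl[8+\tfrac52\theta\bigl((u/m)^{1/\theta}-1\bigr)_+\Bigr].\tag{5}
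$$

Suppose first that $v\le4m$. Expanding both sides verifies the identity

$$
\phi(u,m)+\phi(u,v^2/m)=2\phi(u,v)+\frac{(v-m)^2}m .
$$

By (4), the last term is at most $8\phi(m,v)$. This proves (5) in this case.

Suppose next that $v>4m$. Then $\phi(m,v)\ge v\phi(1/4,1)\ge2v/5$. If $u\le m$, we have $\phi(u,m)\le\phi(u,v)$. If $u>m$, apply (3) with $s=\theta^{-1}\log(u/m)$ to get

$$
\phi(u,m)\le u\log(u/m)\le\theta\phi(u,v)+\theta v\bigl((u/m)^{1/\theta}-1\bigr).
$$

This completes the proof of (5).

Now take $\pi$ and $q$ with $V=\mathbb E\Delta(p\|q)<\infty$. Let $g=\phi(\bar p,q)$ on charged paths and $g=0$ elsewhere. Convexity gives $\|g\|\le V$. In particular, $q>0$ on every charged path where $\bar p>0$.

Let $Z=p/\bar p$, with $Z=1$ where $\bar p=0$. Paths with $\bar p=0$ contribute nothing to $\Delta(p\|\bar p)$. On the other charged paths, apply (5) with $(u,m,v)=(p,\bar p,q)$. Lemma 1 yields

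$$
\mathbb E\Delta(p\|\bar p)\le\theta V+8V+5\theta V=(18\rho+8)V\le22\rho V\le32\log(2\mathfrak c)\,V .
$$

*Lower bound.* Take $f_1,\dots,f_J$ as in Definition 2, with $J\ge2$, and fix $t\in(0,1)$. Choose $d_j\in D$ and restrict each $f_j$ to a finite set so that $\langle d_j,f_j\rangle\ge t$.

Write $\tau=(\omega,z_{H+1})$. A rule's weight does not depend on $z_{H+1}$. We may therefore move all the mass of each $f_j$ to paths ending in $1$ without changing any $\langle d,f_j\rangle$. Let $f=\sum_jf_j$, so that $\|f\|\le2$.

Fix strictly positive kernels for the first $H-1$ rounds, with product $p_0(\omega)$. For small $\eta>0$ and every function $0\le F\le f$, define a law $p[F]$ by

$$
p[F](\omega,1)=\eta F(\omega,1),\qquad p[F](\omega,0)=p_0(\omega)-\eta F(\omega,1).
$$

Let $\pi$ be the distribution of $p[f_j]$ for uniform $j$, so that $\bar p=p[f/J]$. Let $q=p[f/e]$. Keeping only the paths that end in $1$ and using (3) with $s=\log(J/2)$, we obtain

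$$
\Delta(p[f_j]\|\bar p)\ge\eta\langle d_j,\phi(f_j,f/J)\rangle\ge\eta\bigl(t\log(J/2)-1\bigr).
$$

The convex function $\phi(\cdot,1/e)$ equals $1/e$ at both $0$ and $1$, so $\phi(f_j,f/e)\le f/e$. Paths ending in $0$ contribute finitely many terms of order $\eta^2$. Hence

$$
\Delta(p[f_j]\|q)\le2\eta/e+O(\eta^2).
$$

Letting $\eta\to0$ and $t\to1$ gives $\alpha(D)\ge\frac e2(\log(J/2)-1)$. Since also $\alpha(D)\ge1$,

$$
\log(2J)\le\bigl(2/e+\log(4e)\bigr)\alpha(D)\le4\alpha(D).
$$

Take the supremum over $J$. ∎

### C.2 Proof of Proposition 1

Let $f_1,\dots,f_J$ be as in Definition 2.

*Part 1.* We have $J\le\sum_j\|f_j\|\le k\langle\nu,\sum_jf_j\rangle\le2k$. For finite $D$, take $\nu$ to be the uniform mixture.

*Part 2.* The uniform rule and part 1 give the upper bound. For the lower bound, fix an observation sequence and take the indicators of the $A^H$ paths with those observations. Each has norm one, and so does their sum. List each indicator twice.

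*Part 3.* Take $d^1,\dots,d^J\in D$. Along paths of positive $\nu$-weight, put

$$
w_{j,t}=\prod_{s\le t}\frac{d^j_s(a_s\mid h_s)}{\nu_s(a_s\mid h_s)},\qquad S_t=\Bigl(\sum_jw_{j,t}^2\Bigr)^{1/2},\qquad S_0=\sqrt J .
$$

Consider a history with $S_{t-1}>0$, and take expectations over $a_t\sim\nu_t$. The trust-region constraint gives $\mathbb E(S_t/S_{t-1})^2\le1+\gamma$. Convexity of the Euclidean norm gives $c_t:=\mathbb E(S_t/S_{t-1})\ge1$, and Cauchy–Schwarz gives $c_t\le\sqrt{1+\gamma}$.

Define $d_t=\nu_tS_t/(c_tS_{t-1})$ at these histories and $d_t=\nu_t$ elsewhere. At the former, $1+\chi^2(d_t\|\nu_t)\le(1+\gamma)/c_t^2\le1+\gamma$, so $d\in D$. Telescoping gives

$$
d(\tau)\ge\frac{\max_jd^j(\tau)}{\sqrt{J(1+\gamma)^H}} .
$$

Thus $\sum_j\langle d^j,f_j\rangle\le2\sqrt{J(1+\gamma)^H}$. The supremum of the left side over $d^1,\dots,d^J$ is at least $J$, which gives $J\le4(1+\gamma)^H$.

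*Part 4.* The functions $\mathbf 1\{z_2=k,\,a_2=1,\,z_3=0\}$ each have norm one, and so does their sum. List each twice. Part 1 gives the matching upper bound. ∎

### C.3 Proof of Theorem 2

*Proof.* Choose $\pi$ and $q$ such that $\mathbb E\Delta(p\|q)<\infty$ and

$$
4\eta:=\mathbb E\Delta(p\|\bar p)-a\,\mathbb E\Delta(p\|q)>0 .
$$

We first claim that there is $\Lambda\in(0,\infty)$ such that, for all $p\in\operatorname{supp}\pi$ and all laws $r$,

$$
\Delta(p\|r)+\Lambda\Delta(\bar p\|r)\ge\Delta(p\|\bar p)-\eta .\tag{6}
$$

Otherwise, since the support is finite, some $p$ and a sequence $r_k$ violate (6) with $\Lambda=k$. Then $\Delta(\bar p\|r_k)\to0$, so $r_k\to\bar p$ on every charged path. Fatou's lemma, applied to each $d$, gives $\liminf_k\Delta(p\|r_k)\ge\Delta(p\|\bar p)$. This is a contradiction.

Let $\mathcal Q$ consist of the context-independent models $\bar p$ and $q$. Make the context uniform on $m$ points, and consider two environments.

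- In environment 0, $q_x^\star=\bar p$ for every $x$. Its best-in-class risk is zero.
- In environment 1, $q_x^\star=p_x$, where the $p_x$ are drawn independently from $\pi$. Its best-in-class risk satisfies $\kappa_1\le m^{-1}\sum_x\Delta(p_x\|q)$.

Use the same $n$ contexts in both. They are distinct with probability at least $1-n^2/m$. Given distinct contexts, the law $p_x$ in each episode of environment 1 is independent of the past. Under any logging rule $\nu$ selected for that episode, the path therefore has conditional distribution $\nu\bar p$, as in environment 0. We can thus couple the two runs so that they return the same model whenever the contexts are distinct.

Let $R_0$ and $R_1$ be the resulting risks, and put $\Xi=(R_1-a\kappa_1)+\Lambda R_0$. When the outputs agree, (6) gives

$$
\Xi\ge\frac1m\sum_x\bigl[\Delta(p_x\|\bar p)-a\Delta(p_x\|q)\bigr]-\eta .
$$

The right side tends to $3\eta$ in probability as $m\to\infty$. In all cases $\Xi\ge-a\max_{p\in\operatorname{supp}\pi}\Delta(p\|q)$. For large $m$, it follows that $\mathbb E\Xi\ge\eta$ and $\Pr(\Xi\ge\eta)\ge2/3$.

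Put $\gamma=\eta/(1+\Lambda)$. One of $R_0$ and $R_1-a\kappa_1$ has mean at least $\gamma$. Likewise, one of them is at least $\gamma$ with probability at least $1/3$. In environment 1, the same bound then holds for some fixed value of $(p_x)$. ∎

### C.4 Proof of Proposition 2

*Proof.* Every model emits the observations $z_2,\dots,z_H$ of $\tau_0$. Model $k\in[N]$ ends with $k$ if the context is $x_0$ and the actions are those of $\tau_0$. Otherwise it ends with $0$.

Give $x_0$ probability $\zeta/m_0$, where $\zeta\le m_0$, and draw $k$ uniformly. With probability $(1-\zeta)^n$, every episode ends with $0$. On this event the output is independent of $k$. Let $r$ be its distribution for the last observation at $x_0$ along $\tau_0$. By the chain rule,

$$
\Delta_D(\hat q)\ge C_0\zeta\log(1/r(k)).
$$

For part 1, take $\zeta=1/(n+1)$. Then $(1-\zeta)^n\ge1/e$, and the average of $\log(1/r(k))$ over $k$ is at least $\log N$.

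For part 2, take $\zeta=\log(1/\delta)/(4n)\le1/4$. Then $(1-\zeta)^n\ge e^{-2\zeta n}=\sqrt\delta$. The number of $k$ with $r(k)>N^{-1/2}$ is an integer below $\sqrt N$, so it is at most $N/2$. The claimed loss therefore occurs with probability at least $\sqrt\delta/2>\delta$. ∎

### C.5 Proof of Proposition 3

*Proof.* Let the models $q_\pm$ emit $\mathrm{Bern}(1/2)$ after action $0$ and $\mathrm{Bern}(1/2\pm\eta)$ after action $1$. Draw a uniform sign $\sigma$, and make the context uniform on $m$ points. Independently at each context, set

$$
(q_x^\star,\mu_x(1))=\begin{cases}(q_\sigma,\ 1/C)&\text{with probability }1-1/C,\\(q_{-\sigma},\ 1-1/C)&\text{with probability }1/C.\end{cases}
$$

Assumption 1 holds. The two cases have the same joint probability with action $1$. Hence the distribution of one episode, averaged over its context's type, does not depend on $\sigma$.

Add an independent test context. If all $n+1$ contexts are distinct, the true law at the test context is uniform on $\{q_+,q_-\}$ and independent of the data. Pinsker's inequality then gives

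$$
\mathbb E\Delta_D(\hat q)\ge2\eta^2\bigl(1-(n+1)^2/m\bigr).
$$

Comparison with $q_\sigma$ gives

$$
\mathbb E\kappa\le\frac{2\eta}C\log\frac{1+2\eta}{1-2\eta}=\frac{(8+o(1))\eta^2}C\qquad(\eta\to0).
$$

Since $a<C/4$, we can fix $\eta$ and $\gamma>0$, independently of $n$ and $m$, so that $a\,\mathbb E\kappa\le2\eta^2-2\gamma$. Take $m$ large and select an instance attaining at least the average excess risk. ∎

### C.6 Proof of Theorem 3

Put $\beta=(1+1/\varepsilon)C$. In Steps 1 and 2, fix a context, drop it from the notation, and write $K(p\|q)=\mathrm{KL}(P_\mu^p\|P_\mu^q)$.

**Step 1: moving away from the barycenter.** The next lemma confines coverage to a term that the logged data can measure.

**Lemma 2.** *For every finitely supported $\pi$ and every law $r$,*

$$
\mathbb E\Delta(p\|r)\le(1+\varepsilon)\,\mathbb E\Delta(p\|\bar p)+\beta K(\bar p\|r).
$$

*Proof.* We first show that for $u\ge0$ and $m,v>0$,

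$$
\phi(u,v)\le(1+\varepsilon)\phi(u,m)+(1+1/\varepsilon)\,\xi\,\phi(m,v),\qquad\xi=\begin{cases}1,&v\ge m,\\u/m,&v<m.\end{cases}\tag{7}
$$

By homogeneity, take $m=1$.

For $v\ge1$, use the identity

$$
\phi(u,v)=\phi(u,1)+\phi(1,v)+(1-u)\log v .
$$

The last term is nonpositive unless $u<1$. In that case, $\phi(u,1)\ge(1-u)^2/2$ and $\phi(1,v)\ge(\log v)^2/2$. Young's inequality bounds the term by $\varepsilon\phi(u,1)+\phi(1,v)/\varepsilon$.

For $v<1$, use instead

$$
\phi(u,v)=\phi(u,1)+u\phi(1,v)+(u-1)(1-v).
$$

The last term is nonpositive unless $u>1$. In that case, (4) gives $\phi(u,1)\ge(u-1)^2/(2u)$ and $\phi(1,v)\ge(1-v)^2/2$. Young's inequality bounds the term by $\varepsilon\phi(u,1)+u\phi(1,v)/\varepsilon$. This proves (7).

We may assume $K(\bar p\|r)<\infty$. Apply (7) with $(u,m,v)=(p,\bar p,r)$ on paths with $\mu>0$. Where $\bar p=0$, it holds trivially with $\xi=1$. Multiply by $d$, sum over paths, and use $d\le C\mu$ in the last term only:

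$$
\Delta(p\|r)\le(1+\varepsilon)\Delta(p\|\bar p)+\beta\sum_\tau\mu(\tau)\xi_p(\tau)\phi(\bar p(\tau),r(\tau)).
$$

Since $\mathbb E\xi_p(\tau)=1$ for each path, taking expectations proves the lemma. ∎

**Step 2: surrogate likelihood ratios.** List the $L=2N$ functions

$$
p\mapsto\alpha(D)\Delta(p\|q),\qquad p\mapsto CK(p\|q),\qquad q\in\mathcal Q,
$$

as $b_1,\dots,b_L$. If $\alpha(D)=\infty$, take functions of the first type to be identically infinite. For every finitely supported $\pi$,

$$
\mathbb E\Delta(p\|\bar p)\le\mathbb Eb_i(p).\tag{8}
$$

For the first type this is Definition 1. For the second, use $\Delta\le CK$ and the identity $\mathbb EK(p\|q)=\mathbb EK(p\|\bar p)+K(\bar p\|q)$.

For parts 1 and 2 of the theorem, let $\mathcal K$ be the set of all laws and put $R=\infty$. For part 3, fix $q^0\in\mathcal Q$, let $\mathcal K$ consist of the laws with $e^{-HG}q^0\le p\le e^{HG}q^0$, and put $R=2HG$. In each case $\mathcal K$ is convex and contains the truth.

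**Lemma 3.** *Let $w$ be a probability vector on $[L]$ with support $I$. There are a law $r$ and functions $\lambda_i:\mathcal T\to[0,\infty)$, $i\in I$, with $\lambda_i\le e^R$ and $\sum_{i\in I}w_i\lambda_i\equiv1$, such that*

$$
\Delta(p\|r)\le(1+\varepsilon)b_i(p)+\beta\,\mathbb E_{P_\mu^p}\log\lambda_i\tag{9}
$$

*for every $i\in I$ and every $p\in\mathcal K$ with $b_i(p)<\infty$.*

*Proof.* We first allow $r$ to range over the closure $\mathcal S$ of the laws in $[0,1]^{\mathcal T}$. This set is compact and convex. Every $r\in\mathcal S$ is dominated by a law. To see this, pass to a subsequence of approximating laws along which all conditional probabilities converge, and assign any missing conditional mass to a fixed symbol.

For $r\in\mathcal S$, extend $\Delta$ by

$$
\Delta(p\|r)=\sup_d\sum_\tau d(\tau)p(\tau)\log\frac{p(\tau)}{r(\tau)} .
$$

If $P$ is a probability and $Q$ a subprobability on a countable set, the log-sum inequality gives

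$$
\sum P\log\frac PQ=\sup_{F\text{ finite}}\Bigl\{\sum_FP\log\frac PQ+P(F^c)\log P(F^c)\Bigr\}.
$$

The extension is therefore nonnegative, convex, lower semicontinuous and nonincreasing in $r$. By the last property, it suffices to find $r\in\mathcal S$.

The admissible pairs $(r,\lambda)$ form a compact convex set, since $\lambda_i\le1/w_i$. Let $F_{i,p}(r,\lambda)$ be the left side of (9) minus its right side. This function is convex and bounded below. It is lower semicontinuous by Fatou's lemma applied to $-\log(w_i\lambda_i)\ge0$. By compactness, it suffices to satisfy any finite list of constraints, indexed by $(i_1,p_1),\dots,(i_m,p_m)$.

Let $\pi$ be a strictly positive probability vector on this list. Let $\bar p_i$ be the conditional mean of $p$ given the index $i$, and put $\bar p_i=p_1$ if $i$ does not occur. Define

$$
r=\sum_{i\in I}w_i\bar p_i,\qquad\lambda_i=\bar p_i/r,
$$

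with $\lambda_i=1$ where $r=0$. This pair is admissible, because all $\bar p_i$ and $r$ lie in $\mathcal K$. Each listed $F_{i,p}$ is finite there, because $p$ is bounded by a constant multiple of $\bar p_i$, and $\bar p_i\le r/w_i$.

Given $i$, the conditional mean of $\mathbb E_{P_\mu^p}\log\lambda_i$ is $K(\bar p_i\|r)$. Apply Lemma 2 and (8) conditionally on $i$. This gives

$$
\sum_{k=1}^m\pi_kF_{i_k,p_k}(r,\lambda)\le0 .\tag{10}
$$

Let $U\subset\mathbb R^m$ consist of the vectors that dominate $(F_{i_k,p_k}(r,\lambda))_k$ coordinatewise for some admissible pair. This set is nonempty, convex, upward closed and bounded below. Compactness and lower semicontinuity show that it is closed.

If $0\notin U$, strict separation gives a nonnegative vector $\pi$ with $\inf_{y\in U}\pi\cdot y>0$. Since $U$ is bounded below, we can perturb $\pi$ to be strictly positive while preserving this inequality, and then normalize it. This contradicts (10). Hence $0\in U$, as required. ∎

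**Step 3: the estimator.** Fix a step size $s\in(0,1]$, and start with uniform weights $w_1$ on $[L]$. Before episode $j$, apply Lemma 3 with $w_j$ at every context. This gives a model $r_j$ and functions $\lambda_{j,i}(x,\tau)$. After observing $(x_j,\tau_j)$, update

$$
w_{j+1,i}=w_{j,i}\bigl(1-s+s\lambda_{j,i}(x_j,\tau_j)\bigr),
$$

leaving zero weights at zero. The new weights sum to one. Return

$$
\hat q=\frac1n\sum_{j=1}^nr_j .
$$

The sample space is countable, so all these choices are measurable.

We may assume $\mathsf A<\infty$. Fix an index $i$ with $\mathbb E_xb_i(q_x^\star)=\mathsf A$. Let $\mathcal F_j$ be generated by the first $j$ episodes, and define

$$
X_j=\log\lambda_{j,i}(x_j,\tau_j),\qquad g_j=\mathbb E[X_j\mid\mathcal F_{j-1}],
$$

$$
W_j=\log(1/w_{j,i}),\qquad Y_j=s^{-1}\log(1-s+se^{X_j}).
$$

Then

$$
W_1=\log L,\qquad W_j\ge0,\qquad W_{j+1}=W_j-sY_j,\qquad X_j\le\min\{W_j,R\}.\tag{11}
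$$

Averaging (9) over contexts gives

$$
0\le\Delta_D(r_j)\le(1+\varepsilon)\mathsf A+\beta g_j .\tag{12}
$$

By induction, $g_j$ is finite and $w_{j+1,i}>0$ almost surely, so these quantities are well defined. Convexity yields

$$
\Delta_D(\hat q)\le(1+\varepsilon)\mathsf A+\frac\beta n\sum_{j=1}^ng_j .\tag{13}
$$

*Part 1.* Take $s=1$, so that $Y_j=X_j$. By (11) and (12), each $W_j$ is integrable, and

$$
\sum_{j=1}^n\mathbb Eg_j=\log L-\mathbb EW_{n+1}\le\log L .
$$

Substitute this in (13).

**Step 4: deviations.**

**Lemma 4.** *Let $0<s\le1/2$, $B\ge2$ and $X\le B$. Then $Y=s^{-1}\log(1-s+se^X)$ satisfies $e^{-Y/(4B)}\le1-X/(4B)$.*

*Proof.* The function $s\mapsto\log(1-s+se^X)$ is concave and vanishes at zero. Hence $Y\ge2\log((1+e^X)/2)$. Put $\eta=1/(2B)$ and $h(X)=((1+e^X)/2)^{-\eta}$. It suffices to show that $h(X)\le1-\eta X/2$.

We have $h(0)=1$ and $h'=-\frac\eta2e^{k}$, where

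$$
k(X)=X-(1+\eta)\log\frac{1+e^X}2 .
$$

The function $k$ is concave, with $k(0)=0$ and $k(B)\ge\log\frac2{1+e^{-2}}-\frac12>0$. Thus $k\ge0$ on $[0,B]$ and $k\le0$ on $(-\infty,0]$. Integrating $h'$ from zero proves the claim on both intervals. ∎

Fix $s\le1/2$ and a deterministic $B\ge2$. Put $\ell=\log(1/\delta)$, and let $E_j=\{\min(W_j,R)\le B\}\in\mathcal F_{j-1}$. On $E_j$, Lemma 4 gives

$$
\mathbb E\bigl[e^{-Y_j/(4B)}\mid\mathcal F_{j-1}\bigr]\le1-g_j/(4B)\le e^{-g_j/(4B)} .
$$

Therefore $\exp\bigl(\frac1{4B}\sum_{k\le j}\mathbf 1_{E_k}(g_k-Y_k)\bigr)$ is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\delta$,

$$
\sum_{k\le j}\mathbf 1_{E_k}(g_k-Y_k)\le4B\ell\qquad\text{for all }j\le n .
$$

Work on this event. Whenever $E_1,\dots,E_j$ all hold, (11) gives

$$
\sum_{k\le j}g_k+\frac{W_{j+1}}s\le\frac{\log L}s+4B\ell .\tag{14}
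$$

*Part 2.* Take $s=\varepsilon/(8\ell)$. For the analysis only, put

$$
T=\frac{n(1+\varepsilon)\mathsf A}\beta,\qquad B=2\log L+2sT\ge2 .
$$

By (12), every partial sum of the $g_k$ is at least $-T$. We have $W_1\le B$. If $W_1,\dots,W_j\le B$, then (14) gives

$$
W_{j+1}\le\log L+sT+4sB\ell=\frac B2+\frac{\varepsilon B}2\le B .
$$

By induction, every $E_j$ holds. Applying (14) with $j=n$ gives

$$
\sum_{j=1}^ng_j\le\frac{\log L}s+4B\ell=8(1+1/\varepsilon)\,\ell\log L+\varepsilon T .
$$

Substitution in (13) proves part 2.

*Part 3.* Take $s=1/2$ and $B=2(HG+1)\ge R$. Every $E_j$ holds, and (14) gives

$$
\sum_{j=1}^ng_j\le2\log L+8(HG+1)\ell .
$$

Substitution in (13) completes the proof. ∎
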